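\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\hop}{hop}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\tilde{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\shift}{\textnormal{\texttt{shift}}}
\newcommand{\jitter}{\textnormal{\texttt{jitter}}}
\newcommand{\push}{\textnormal{\texttt{push}}}
\newcommand{\blur}{\textnormal{\texttt{blur}}}
\newcommand{\seed}{\textnormal{\texttt{seed}}}

\title{Low Diameter Graph Decompositions\\ by Fewer Approximate Distance Computations}
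\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Becker, Emek, and Lenzen (ITCS 2020) showed how to decompose an undirected $n$-node graph with polynomially bounded integer edge lengths into clusters of diameter $r$, cutting each edge $e$ with probability $O(\ell_e\log n/r)$, by means of $(1+\eps)$-approximate \emph{single source shortest paths (SSSP)} computations. Their reduction and its later strong diameter variant make $O(\log^2 n/\log\log n)$ SSSP calls with $\eps=\Theta(1/\log^2 n)$. With exact distances, one call suffices.

We give two cheaper randomized reductions with the same cutting probability. The first makes $O(\log n/\log\log n)$ calls with $\eps=\Theta(1/\log^2 n)$. Its clusters are supported by trees of diameter at most $r$, and every edge lies in $O(\log n/\log\log n)$ of these trees. With $\eps=\Theta(1/(q\log^2 n))$, it produces $q\le n$ such decompositions, not necessarily independent, from $q+O(\log n/\log\log n)$ calls. For $q\ge\log n$, this is $1+o(1)$ calls per decomposition. The second reduction guarantees strong diameter and makes $O(\log n)$ calls with the weaker accuracy $\eps=1/\log^{1+\delta}n$, for any constant $\delta>0$. The expected total size of its SSSP instances is linear in the size of the graph.
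\end{abstract}

%=====================================================================
\section{Introduction}
%=====================================================================
Let $G=(V,E,\ell)$ be a connected undirected graph with $n$ nodes, $m$ edges, and integer edge lengths $1\le \ell_e\le\poly(n)$. A \emph{decomposition} of $G$ partitions $V$ into \emph{clusters}, and it \emph{cuts} the edges that join different clusters. Given a parameter $r$, one looks for a random decomposition whose clusters have diameter at most $r$ and which cuts each edge $e$ with probability at most $\lambda\ell_e/r$. We call $\lambda$ the \emph{loss}. Low diameter decompositions go back to Awerbuch~\cite{Awe85}. Bartal~\cite{Bar96} proved that loss $O(\log n)$ is always attainable and cannot be improved in the worst case.

Miller, Peng, and Xu~\cite{MPX13} attain this loss with one exact single source shortest paths (SSSP) computation. In distributed, parallel, and streaming models, however, the known algorithms for exact SSSP are far slower than those for $(1+\eps)$-approximate SSSP. One cannot simply substitute an approximate algorithm: its error lets it move a cluster boundary by about $\eps r$, so it may cut a particular short edge much too often.

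The main theorem of Becker, Emek, and Lenzen~\cite[Theorem~1.1]{BEL20} recovers loss $O(\log n)$ from approximate distances. They randomize the boundary of a node set at all length scales, a procedure they call \emph{blurry ball growing}. It takes $O(\log n/\log\log n)$ SSSP calls and needs well separated clusters to start from. Their separated clusters contain a given node only with constant probability, so the whole construction is repeated $O(\log n)$ times. Dou et al.~\cite{DGHSW24} later obtained clusters of small strong diameter within the same two nested loops. The quality of the decomposition is thus settled in the worst case, but the reduction costs $O(\log^2 n/\log\log n)$ calls in place of one.

\subsection{Our Contribution}
We reduce the number of calls almost quadratically. When $\log n$ or more decompositions are needed, we reduce it to $1+o(1)$ per decomposition, at a somewhat higher accuracy. As in~\cite{BEL20}, a \emph{call} is one approximate SSSP computation on a subgraph of $G$ with an added super-source (Definition~\ref{def:call}). In particular, calls cannot be merged by taking several copies of $G$. Between calls, nodes only draw private or shared random numbers, inspect their neighbors, and copy a label from their root in the forest just computed.

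\paragraph{Tree-Supported Decompositions.}
In a \emph{tree-supported decomposition (TSD)}~\cite{BEL20}, every cluster comes with a tree in $G$ that contains it and may contain further nodes. The \emph{diameter} of a TSD is the largest diameter of its trees, and the \emph{load} of an edge is the number of trees using it. Becker et al.\ obtain diameter $r$ and load $O(\log n)$ with high probability.

\begin{theorem}\label{thm:tsd}
There is a constant $c>0$ and a randomized algorithm with the following guarantee. The input consists of a graph $G$ with $\poly(n)$-bounded integer edge lengths and $q\le n$ values $r_1,\dots,r_q\in[1,\poly(n)]$. Let $0<\eps\le c/(q\log^2 n)$ and
\[
\tau=1+\frac{\log n}{\log(1/(q\eps))}=O\Big(\frac{\log n}{\log\log n}\Big).
\]
The algorithm makes $q+O(\tau)$ calls to $(1+\eps)$-approximate SSSP and returns (possibly dependent) TSDs $D_1,\dots,D_q$ such that, for every $i$,
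(1) $D_i$ always has diameter at most $r_i$;
(2) every edge always has load $O(\tau)$ in $D_i$; and
(3) $D_i$ cuts each edge $e$ with probability $O(\ell_e\log n/r_i)$.
\end{theorem}

For $q=1$, the entire decomposition costs asymptotically as many calls as one run of blurry ball growing. The algorithm never separates clusters. It keeps a partition of all nodes and repeatedly lets the parts compete for the nodes near their boundaries, using fresh random delays of decreasing magnitude. The difficulty is that a constant factor lost in each repetition would add up to $2^{\Theta(\tau)}$. We show that almost nothing is lost where two parts meet, and that places where three parts meet are rare enough to cost only a constant factor overall.

\paragraph{Strong Diameter.}
A cluster has \emph{strong diameter} at most $r$ if the subgraph it induces has diameter at most $r$. For a single decomposition, we can guarantee this with $O(\log n)$ calls.

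\begin{theorem}\label{thm:strong}
There is a constant $c>0$ and a randomized algorithm with the following guarantee. The input consists of a graph $G$ with $\poly(n)$-bounded integer edge lengths, a value $r\in[1,\poly(n)]$, and an integer $4\le K\le n$. Let $\eps\le c/(K\log n)$ and $\tau=\log n/\log K$. The algorithm makes
\[
O\Big(\Big(1+\frac{\log\log n}{\log K}\Big)\,\tau\log(2\tau)\Big)
\]
calls to $(1+\eps)$-approximate SSSP and returns a decomposition such that
(1) the subgraph induced by each cluster always has a spanning tree of diameter at most $r$, which is returned as well;
(2) each edge $e$ is cut with probability $O(\ell_e\log n/r)$; and
(3) each node occurs in $O(1)$ calls in expectation.

In particular, $O(\log n)$ calls suffice for $\eps=1/\log^{1+\delta}n$ with any constant $\delta>0$, and $O(\log n\,(\log\log n)^2)$ calls suffice for $\eps=c/(4\log n)$.
\end{theorem}

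Here the saving comes from postponing the blurring. If several generations of clusters are created before any of them is blurred, the loss grows exponentially in the number of generations. But this loss is only paid by nodes that are still unclustered, and the probability of being unclustered decays exponentially too. The gaps between blurring steps can therefore grow geometrically.

Table~\ref{tab:comparison} compares the bounds. The loss $O(\log n)$ and the strong diameter guarantee were known; what is new is the cost of obtaining them. We prove no lower bound on the number of calls.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
 & clusters & loss & accuracy $\eps$ & calls\\
\hline
\cite{MPX13} & strong & $\log n$ & exact & $1$\\
\cite{BEL20} & load $\log n$ & $\log n$ & $1/\log^2 n$ & $\log^2 n/\log\log n$\\
\cite{REGH22} (deterministic) & strong & $\log^3 n$ & $1/\polylog n$ & $\polylog n$\\
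\cite{DGHSW24} & strong & $\log n$ & $1/\log^2 n$ & $\log^2 n/\log\log n$\\
\hline
Theorem~\ref{thm:tsd}, $q=1$ & load $\log n/\log\log n$ & $\log n$ & $1/\log^2 n$ & $\log n/\log\log n$\\
Theorem~\ref{thm:tsd}, $q=\lceil\log n\rceil$ & load $\log n/\log\log n$ & $\log n$ & $1/\log^3 n$ & $1$ per TSD\\
Theorem~\ref{thm:strong} & strong & $\log n$ & $1/\log^{1+\delta} n$ & $\log n$\\
\hline
\end{tabular}
\caption{Reductions to SSSP, up to constant factors. The numbers of calls for \cite{BEL20,DGHSW24} are our count: $O(\log n)$ iterations, each running blurry ball growing once. In the deterministic result, the loss bounds the total weight of the cut edges.}
\label{tab:comparison}
\end{table}

\subsection{Structure of this Paper}
Section~\ref{sec:prelim} specifies the SSSP calls and recalls exponential shifts. Section~\ref{sec:jitter} analyzes one step of blurring a partition, and Section~\ref{sec:tsd} iterates this step to prove Theorem~\ref{thm:tsd}. Section~\ref{sec:strong} proves Theorem~\ref{thm:strong} and depends only on Section~\ref{sec:prelim}. An application to tree embeddings follows in Section~\ref{sec:hst}, implementations in Section~\ref{sec:models}, and related work in Section~\ref{sec:related}.

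%=====================================================================
\section{Preliminaries}\label{sec:prelim}
%=====================================================================
We write $\dist_H$ for distances in a subgraph $H$, extended to node sets by taking the minimum, and $B_H(v,x)=\{z:\dist_H(v,z)\le x\}$. The distance to an empty or unreachable set is $\infty$. The subscript is omitted for $H=G$. Constants may depend on the exponents hidden in $\poly(n)$. We assume that $n$ exceeds a suitable constant; otherwise $r=O(1)$, and singleton clusters satisfy both theorems.

\paragraph{Approximate Single Source Shortest Paths.}
We describe the super-source by the lengths of its edges, which we call delays. Throughout, $\eps\le 1/3$.

\begin{definition}[Call]\label{def:call}
A \emph{call} specifies a subgraph $H$ of $G$, a set of \emph{sources} in $H$, and a \emph{delay} $a_s\ge0$ for each source $s$. The answer is a rooted forest $F\subseteq H$ whose roots are sources and which spans all nodes reachable from a source. For a node $v$ with root $s$, it satisfies
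\[
\est(v):=a_s+\dist_F(s,v)\le(1+\eps)\varphi(v),\qquad\text{where }\ \varphi(v):=\min_{s'\text{ a source}}\{a_{s'}+\dist_H(s',v)\}.
\]
Each node learns its parent, its root, and $\est(v)$. Unreachable nodes have $\est(v)=\infty$.
\end{definition}

Note that $\est(v)\ge\varphi(v)$. An adversary may choose among the valid answers, knowing all random choices made up to the time of the call. We use real delays in the analysis and discuss rounding in Section~\ref{sec:models}.

\begin{observation}\label{obs:root}
Suppose that all nodes of $H$ are sources, with delays in $[R,2R]$, and let $s$ be the root of a node $z$. Then $\dist_F(s,z)\le2R$, and every node $v$ satisfies
\[
a_s+\dist_H(s,v)\le\varphi(v)+2\dist_H(v,z)+2\eps R.
\]
\end{observation}
\begin{proof}
Since $\varphi(z)\le a_z\le2R$, we have $a_s+\dist_F(s,z)\le\varphi(z)+2\eps R\le3R$. This gives the first claim. For the second, use $\dist_H(s,v)\le\dist_F(s,z)+\dist_H(v,z)$ and $\varphi(z)\le\varphi(v)+\dist_H(v,z)$.
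\end{proof}

\paragraph{Exponential Shifts.}
The routine $\shift(H,R)$ is the algorithm of~\cite{MPX13}, run with approximate distances. Let $\sigma=R/(7\ln n)$. Every node $s$ of $H$ independently draws an exponential variable $X_s$ of mean $\sigma$ and becomes a source with delay $a_s=2R-\min\{X_s,R\}$. We make one call and refer to the node sets of the resulting trees as \emph{cells}. For $w\ge 0$, let
\[
Y_v(w)=|\{s: a_s+\dist_H(s,v)\le\varphi(v)+w\}|.
\]
By Observation~\ref{obs:root}, at most $Y_v(2x+2\eps R)$ cells meet $B_H(v,x)$, whichever answer is returned. The tail bound behind the next lemma is from~\cite{MPX13,MPVX15}; we include its proof.

\begin{lemma}\label{lem:exp}
We have $\Pr[Y_v(w)\ge2]\le w/\sigma+n^{-6}$. If $w\le\sigma/2$, then $\Ex[Y_v(w)^3]\le1+50w/\sigma+n^{-3}$.
\end{lemma}
\begin{proof}
Give each node $s$ in the component of $v$ the score $\dist_H(s,v)-X_s$, and let $Y$ count the scores within $w$ of the smallest one. For $k\ge 1$, condition on the $(k+1)$-st smallest score $\theta$ (if it exists) and on the set of $k$ nodes with smaller scores. The amounts by which these $k$ scores lie below $\theta$ are independent, and by memorylessness each dominates an exponential variable of mean $\sigma$. If $Y>k$, all these amounts are at most $w$. Hence $\Pr[Y>k]\le(w/\sigma)^k$. For $w\le\sigma/2$, it follows that
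\[
\Ex[Y^3]-1=\sum_{k\ge1}(3k^2+3k+1)\Pr[Y>k]\le\frac w\sigma\sum_{k\ge1}(3k^2+3k+1)2^{1-k}=\frac{50w}\sigma.
\]
Finally, $Y_v(w)\le n$, and $Y_v(w)=Y$ unless some $X_s$ exceeds $R$. The latter has probability at most $n e^{-R/\sigma}=n^{-6}$.
\end{proof}

%=====================================================================
\section{Blurring a Partition}\label{sec:jitter}
%=====================================================================
In this section, we analyze a routine that perturbs all boundaries of a partition with a single call. We represent the partition by giving each node a \emph{name}, and we identify a name with the set of nodes that carry it.

\begin{quote}
$\jitter(R)$: Draw a delay $a_C$ uniformly from $[R,2R]$ for each name $C$, independently. Make a call on $G$ in which every node is a source with the delay of its name. Every node then takes over the name of its root.
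\end{quote}

To treat several decompositions together, we need to follow only some of the boundaries. Suppose therefore that each name has a fixed \emph{color}, and that nodes have the colors of their names. Fix a node $v$ and define the following quantities.
\begin{itemize}
\item The \emph{margin} $M$ is the distance from $v$ to the nearest node of another color.
\item $P(x)$ is the number of ordered pairs of differently colored names occurring in $B(v,x)$.
\item $S(x)$ is the number of ordered triples of distinct names occurring in $B(v,x)$ whose first two members differ in color.
\end{itemize}
If $k\ge2$ names occur in $B(v,x)$, then $S(x)=(k-2)P(x)$. Primes denote the values after the routine.

\begin{theorem}\label{thm:jitter}
Apply $\jitter(R)$ to a possibly random naming, and let $\eta=2\eps R$. Then $M\le M'+2R$, and the following hold for $0\le x\le R$.
\begin{enumerate}
\item\label{j:local} Every name that occurs in $B(v,x)$ afterwards occurred in $B(v,3R)$ before.
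\item\label{j:crude} $\Pr[M'\le x]\le 2\,\frac{x+\eta}{R}\Ex[P(3R)]$ and $\Ex[S'(x)]\le12\big(\frac{x+\eta}{R}\big)^2\Ex[S(3R)]$.
\item\label{j:fine} If $b,\xi\ge0$ satisfy $\Pr[M\le y]\le b(y+\xi)$ for all $y\in[0,3R]$, then
\[
\Pr[M'\le x]\le(x+\eta)\left(b\Big(1+\frac{x+3\xi}{R}\Big)+\frac{2\Ex[S(3R)]}{R}\right).
\]
\end{enumerate}
\end{theorem}

Property~\ref{j:fine} is the main point. It replaces the additive error $\xi$ by the much smaller $\eta$. At the same time, it leaves the coefficient $b$ nearly unchanged, provided that $x$ and $\xi$ are small compared to $R$ and that triples are rare.

\paragraph{Analysis.}
The two lemmas below concern a fixed input naming and a value $x\in[0,R]$.

\begin{lemma}\label{lem:tuples}
For $j\in\{2,3\}$, any $j$ distinct names all occur in $B(v,x)$ afterwards with probability at most $j\,(2(x+\eta)/R)^{j-1}$.
\end{lemma}
\begin{proof}
If $C$ occurs in $B(v,x)$ afterwards, then $a_C+\dist(C,v)$ lies in $[\varphi(v),\varphi(v)+2(x+\eta)]$ by Observation~\ref{obs:root}. So one of the $j$ values $a_C+\dist(C,v)$ is smallest, and the others exceed it by at most $2(x+\eta)$. These values are independent and uniform on intervals of length $R$. A union bound over the choice of the smallest one completes the proof.
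\end{proof}

Let $\Delta$ be the difference of two independent uniform variables on $[R,2R]$. Its density is symmetric, vanishes outside $[-R,R]$, is nonincreasing on $[0,R]$, and is at most $1/R$. Define
\[
h(y)=\Pr\big[\,|\Delta-y|\le x+\eta\,\big],\qquad h(\infty)=0.
\]

\begin{lemma}\label{lem:two}
Suppose that exactly two names occur in $B(v,3R)$ and that their colors differ. Then $\Pr[M'\le x]\le h(M)+\frac xR\ind[M\le x]$.
\end{lemma}
\begin{proof}
Call the two names $C_1\ni v$ and $C_2$, so that $M=\dist(C_2,v)$. Put $\Delta=a_{C_1}-a_{C_2}$ and $g(z)=\dist(C_2,z)-\dist(C_1,z)$. A node $z\in B(v,x)$ has its root in $B(v,3R)$ and thus receives one of the two names. Apply Observation~\ref{obs:root} with $z$ in place of $v$. If $z$ receives $C_1$, then $a_{C_1}+\dist(C_1,z)\le a_{C_2}+\dist(C_2,z)+\eta$, that is, $\Delta\le g(z)+\eta$. Symmetrically, $\Delta\ge g(z)-\eta$ if $z$ receives $C_2$. The event $M'\le x$ requires both names to occur in $B(v,x)$, so it implies
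\[
\min_{z\in B(v,x)}g(z)-\eta\ \le\ \Delta\ \le\ \max_{z\in B(v,x)}g(z)+\eta.
\]
On $B(v,x)$, we always have $g\le M+x$. If $M>x$, then $B(v,x)\subseteq C_1$, and $g(z)=\dist(C_2,z)\ge M-x$ on this ball. The probability is then at most $h(M)$. If $M\le x$, we use $g(z)\ge-\dist(C_1,z)\ge-x$ instead. This extends the interval for $\Delta$ by $M\le x$ and adds at most $x/R$ to the probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jitter}]
Every node is within distance $2R$ of its root, which gives Property~\ref{j:local}. It also shows that two colors occurring in $B(v,M')$ afterwards occurred in $B(v,M'+2R)$ before, so $M\le M'+2R$. Property~\ref{j:crude} follows from Property~\ref{j:local} by summing Lemma~\ref{lem:tuples} over the $P(3R)/2$ unordered pairs and over the $S(3R)$ triples, respectively.

For Property~\ref{j:fine}, condition on the input naming. If $B(v,3R)$ has only one color, then $M'>x$. If it has at least three names, then $P(3R)\le S(3R)$, and Property~\ref{j:crude} applies. Lemma~\ref{lem:two} covers the remaining case. Taking expectations,
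\begin{equation}\label{eq:three}
\Pr[M'\le x]\le\Ex[h(M)]+\frac xR\Pr[M\le x]+\frac{2(x+\eta)}R\Ex[S(3R)].
\end{equation}
The function $h$ is continuously differentiable and even. It is nonincreasing on $[0,\infty)$ and vanishes on $[3R,\infty)$. Its integral over the real line is $2(x+\eta)$, and $h(0)\le2(x+\eta)/R$. Integration by parts gives
\begin{align*}
\Ex[h(M)]&=\int_0^{3R}\Pr[M\le y]\,(-h'(y))\,dy\le b\int_0^{3R}(y+\xi)(-h'(y))\,dy\\
&=b\Big(\int_0^{3R}h(y)\,dy+\xi h(0)\Big)\le b(x+\eta)\Big(1+\frac{2\xi}R\Big).
\end{align*}
The second term of~\eqref{eq:three} is at most $b(x+\eta)(x+\xi)/R$. Adding the three terms proves the claim.
\end{proof}

%=====================================================================
\section{Tree-Supported Decomposition}\label{sec:tsd}
%=====================================================================
We now prove Theorem~\ref{thm:tsd}. Each of the $q$ decompositions starts from one execution of $\shift$, which already treats long edges correctly. To take care of short edges, we apply $\jitter$ at decreasing scales to the common refinement of the decompositions. In this way, all of them share the same calls.

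\paragraph{Algorithm.}
Take $c=7000^{-2}$ and $K=\min\{n,\,1/(7000\,q\eps\ln n)\}$. Then $K\ge\min\{n,(q\eps)^{-1/2}\}\ge\max\{2000,\log n\}$. A valid answer remains valid when $\eps$ is increased, so in the analysis we may take $\eps=1/(7000\,qK\ln n)$. Put
\[
R_t=K^{-t}\max_i r_i,\qquad\rho_i=\frac{r_i}8,\qquad\sigma_i=\frac{\rho_i}{7\ln n}.
\]
Let $t_i\ge1$ be the smallest $t$ with $R_t\le\sigma_i/(1000q)$, and let $T$ be the smallest $t\ge\max_i t_i$ with $R_t\le1$. With $\mu_i=R_{t_i}/\sigma_i$, these choices give
\begin{equation}\label{eq:params}
n^{-3}\le\frac1{1000\,qK}\le\mu_i\le\frac1{1000\,q},\qquad\eps\rho_i\le R_{t_i},\qquad \eps K\le\frac1{7000\ln n}.
\end{equation}
Names are tuples of nodes, and initially every node has the empty name. In \emph{stage} $t=1,\dots,T$, we do the following.
\begin{enumerate}
\item For each $i$ with $t_i=t$, run $\shift(G,\rho_i)$. Every node adds its root to its name, as the coordinate with index $i$.
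\item Run $\jitter(R_t)$.
\end{enumerate}
At the end, $D_i$ groups the nodes according to coordinate $i$ of their names.

\paragraph{Number of Calls.}
There are $q+T$ calls. Since $R_0\le\poly(n)$ and $\sigma_i/(1000q)\ge1/\poly(n)$, we have $T=O(\log n/\log K)=O(\tau)$.

\paragraph{The Diameter and Load Bounds.}
For the rest of this section, fix $i$ and let the color of a name be its coordinate $i$.

\begin{lemma}
The clusters of $D_i$ have supporting trees of diameter at most $r_i$ and load at most $T+1$.
\end{lemma}
\begin{proof}
Colors are assigned by the $\shift$ for index $i$ and by $\jitter$ in stages $t_i,\dots,T$. Right after each of these calls, every tree of its forest has a single color. For a color $s\in V$, let $U_s$ be the set of nodes that have color $s$ after at least one of these calls. For $u\in U_s\setminus\{s\}$, consider the first such call. The node $u$ is not a root in this call, because a root of $\shift$ is its own color and a root of $\jitter$ keeps its color. Let $u$ point to its parent in that forest.

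The parent has color $s$ after the same call, so its own first call is no later. Following the pointers, we thus pass through the forests in reverse chronological order, moving towards a root in each, and we end at $s$. The pointers therefore form a tree on $U_s$, which contains the final cluster of color $s$. By Observation~\ref{obs:root}, its depth is at most $2\rho_i+2\sum_{t\ge t_i}R_t\le4\rho_i=r_i/2$. Each of the at most $T+1$ forests contributes a given edge to the tree of at most one color.
\end{proof}

\paragraph{The Edge Cutting Probability Bound.}
Fix a node $v$. For $t\ge t_i$, let $P_t$ and $S_t$ be the values of $P(3R_t)$ and $S(3R_t)$ just before the $\jitter$ of stage $t$, and let $M_t$ be the margin just after it. Write $s_t=\Ex[S_t]/R_t$.

We first bound the effect of adding coordinates. Let $Y_j$ be the number of cells of the $\shift$ for index $j$ that meet $B(v,3R_{t_j})$. By~\eqref{eq:params}, $Y_j\le Y_v(8R_{t_j})$. Conditioned on everything before this $\shift$, Lemma~\ref{lem:exp} thus gives
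\begin{equation}\label{eq:Y}
\Ex[Y_j^3\mid\text{past}]\le1+400\mu_j+n^{-3}\le1+500\mu_j.
\end{equation}
Let $\nu_t=1000\sum_{j:t_j=t}\mu_j$. By~\eqref{eq:params}, we have
\begin{equation}\label{eq:nu}
\sum_t\nu_t\le1,\qquad\prod_{j:t_j=t}(1+500\mu_j)\le1+\nu_t,\qquad\prod_{j}(1+500\mu_j)\le2.
\end{equation}

\begin{lemma}\label{lem:start}
Both $\Ex[P_{t_i}]/R_{t_i}$ and $s_{t_i}$ are at most $2000/\sigma_i$.
\end{lemma}
\begin{proof}
We have $3R_{t+1}\le R_t$. By Property~\ref{j:local} and induction, the number of names in $B(v,3R_t)$ just before the $\jitter$ of stage $t$ is at most $\prod_{j:t_j\le t}Y_j$. Moreover, $P_{t_i}=S_{t_i}=0$ unless $Y_i\ge2$, in which case $Y_i^3\le2(Y_i^3-1)$. Both variables are therefore at most $2(Y_i^3-1)\prod_{j\ne i}Y_j^3$. Applying~\eqref{eq:Y} in reverse chronological order and then~\eqref{eq:nu}, we see that this has expectation at most $2000\mu_i$.
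\end{proof}

\begin{lemma}\label{lem:triples}
For $t_i\le t<T$, we have $s_{t+1}\le s_t/2+4\nu_{t+1}\Pr[M_t\le3R_{t+1}]/R_{t+1}$.
\end{lemma}
\begin{proof}
Consider the ball $B(v,3R_{t+1})$ at the end of stage $t$. Let $k$, $P$, and $S$ be its numbers of names, pairs, and triples. Since $3R_{t+1}+2\eps R_t\le4R_t/K$, Property~\ref{j:crude} gives $\Ex[S]\le192\Ex[S_t]/K^2$. Distinguishing $k\ge3$ from $k\le2$ shows that
\[
P\le S+2\cdot\ind[M_t\le3R_{t+1}].
\]
Step~1 of stage $t+1$ splits each name in the ball into at most $Y=\prod_{j:t_j=t+1}Y_j$ names of the same color. If $P=0$, then $S_{t+1}=0$. Otherwise $k\ge 2$, and
\[
S_{t+1}\le Y^2P\,(Yk-2)=Y^3S+2Y^2(Y-1)P\le Y^3S+2(Y^3-1)P.
\]
Given the first $t$ stages, $Y^3$ has expectation at most $1+\nu_{t+1}$ by~\eqref{eq:Y} and~\eqref{eq:nu}. Hence
\[
\Ex[S_{t+1}]\le(1+3\nu_{t+1})\Ex[S]+4\nu_{t+1}\Pr[M_t\le3R_{t+1}].
\]
Divide by $R_{t+1}=R_t/K$, and use $\nu_{t+1}\le1$ and $768/K\le1/2$.
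\end{proof}

\begin{lemma}\label{lem:margin}
For $t_i\le t\le T$ and $0\le x\le R_t$, we have $\Pr[M_t\le x]=O((x+2\eps R_t)/\sigma_i)$.
\end{lemma}
\begin{proof}
Define $\theta$ by $1+\theta=(1+3/K)(1+6\eps K)$, so that $\theta=O(1/\log n)$. Set
\[
b_{t_i}=2\Ex[P_{t_i}]/R_{t_i},\qquad b_{t+1}=(1+\theta)b_t+2s_{t+1}.
\]
We show by induction that
\begin{equation}\label{eq:induction}
\Pr[M_t\le x]\le b_t\,(x+2\eps R_t)(1+x/R_t)\qquad\text{for }0\le x\le R_t.
\end{equation}
For $t=t_i$, this follows from Property~\ref{j:crude}. Assume it holds for $t$. Step~1 of stage $t+1$ changes no colors, so the margin before the next $\jitter$ is $M_t$. By~\eqref{eq:induction}, the hypothesis of Property~\ref{j:fine} holds with $R=R_{t+1}$, $b=(1+3/K)b_t$, and $\xi=2\eps KR_{t+1}$. Its conclusion implies~\eqref{eq:induction} for $t+1$.

It remains to bound $b_t$. By~\eqref{eq:induction}, $\Pr[M_t\le3R_{t+1}]\le4b_tR_{t+1}$, so Lemma~\ref{lem:triples} gives $s_{t+1}\le s_t/2+16\nu_{t+1}b_t$. Therefore
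\[
b_{t+1}+2s_{t+1}=(1+\theta)b_t+4s_{t+1}\le(1+\theta+64\nu_{t+1})(b_t+2s_t).
\]
As $\theta T=O(1)$ and $\sum_t\nu_t\le1$, we obtain $b_t=O(b_{t_i}+s_{t_i})$, which is $O(1/\sigma_i)$ by Lemma~\ref{lem:start}.
\end{proof}

\begin{corollary}
$D_i$ cuts each edge $e$ with probability $O(\ell_e/\sigma_i)=O(\ell_e\log n/r_i)$.
\end{corollary}
\begin{proof}
Let $v$ be an endpoint of $e$. If $e$ is cut, then $M_T\le\ell_e$. Recall that $\jitter(R)$ decreases the margin by at most $2R$, and note that $2\sum_{t'\ge t}R_{t'}\le3R_t$.

Suppose first that $\ell_e>R_{t_i}/2$. If $e$ is cut, then two cells of the $\shift$ for index $i$ meet $B(v,\ell_e+3R_{t_i})\subseteq B(v,7\ell_e)$. Since $2\eps\rho_i\le4\ell_e$, Lemma~\ref{lem:exp} bounds the probability of this by $18\ell_e/\sigma_i+n^{-6}$. Here $n^{-6}\le\mu_i\le2\ell_e/\sigma_i$.

Otherwise, let $t$ be the largest index with $R_t\ge2\ell_e$. Then $t_i\le t<T$, because $R_T\le1$. If $e$ is cut, then $M_t\le x:=\ell_e+3R_{t+1}$. We have $x\le\min\{7\ell_e,R_t\}$ and $2\eps R_t=2\eps KR_{t+1}\le\ell_e$, so the claim follows from Lemma~\ref{lem:margin}.
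\end{proof}

All parts of Theorem~\ref{thm:tsd} are now proved.

%=====================================================================
\section{Strong Diameter Decomposition}\label{sec:strong}
%=====================================================================
The routine $\jitter$ may disconnect a cluster, since it takes nodes away from it. To prove Theorem~\ref{thm:strong}, we therefore only let clusters grow. We first adapt two known routines and then give the new schedule in which they are run.

Let $T=\max\{1,\lceil\log_K r\rceil\}=O(\tau)$. We take $\eps=c/(K\log n)$, with $c$ small enough that
\begin{equation}\label{eq:eps}
\eps KT\le\frac12\qquad\text{and}\qquad\eps\le\frac1{70K\ln n}.
\end{equation}
The routines work in an induced subgraph $H$ of $G$. They maintain node-disjoint rooted trees in $H$, called \emph{cores}, and $A$ denotes the set of nodes in cores. The cores are \emph{$\gamma$-separated} if any two of them have distance more than $\gamma$ in $H$.

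\subsection{Growing Cores}
The following is a $K$-ary version of the binary blurry ball growing of Rozho\v{n} et al.~\cite{REGH22}. A \emph{state of width $w$} is a partition of $V(H)$ into $A$, a set $U$ of \emph{undecided} nodes, and a set $Z$ with $\dist_H(A,Z)\ge w$.

\begin{quote}
$\push$: Make a call on $H[U]$. The sources are the nodes with a neighbor in $A$, and the delay of a source is the length of its shortest edge to $A$. Assign $u\in U$ to layer $\min\{K-1,\lfloor K\est(u)/w\rfloor\}$. Then draw $J$ uniformly from $\{0,\dots,K-1\}$. Move the layers below $J$ to $A$ and the layers above $J$ to $Z$.
\end{quote}

If a node is moved to $A$, so are its ancestors in the forest. We attach these nodes to the cores by their forest edges and by the edges that define the delays of their roots. An edge is \emph{settled} if its endpoints are both in $A$ or both in $Z$. Further pushes keep it settled.

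\begin{lemma}\label{lem:push}
Applied to a state of width $w$, $\push$ yields a state of width $(1-\eps K)w/K$. Each node added to a core is attached by a path of length less than $(1-1/K)w$. Each undecided node stays undecided with probability $1/K$. Each edge $e$ of $H$ is unsettled afterwards with probability at most $4/K+\ell_e/w$.
\end{lemma}
\begin{proof}
Write $f(u)=\dist_H(A,u)$ for the distance before the push. For $u\in U$, we have $\est(u)\ge f(u)$. If also $f(u)<w$, then a shortest path from $A$ to $u$ avoids $Z$, and hence $\est(u)\le f(u)+\eps w$.

An added node $u$ is attached by a path of length $\est(u)<Jw/K\le(1-1/K)w$. Thus $f\le Jw/K$ on the new set $A$. On the new set $Z$, we have $f\ge(J+1)w/K-\eps w$. Indeed, this is clear if $f(u)\ge w$, and otherwise $u$ was undecided and $\est(u)\ge(J+1)w/K$. The triangle inequality now gives the new width. An undecided node stays undecided exactly if $J$ is its layer.

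Let $y$ be the smaller value of $f$ at the endpoints of $e$. If $y+\ell_e+\eps w<Jw/K$, both endpoints end up in $A$. If $y\ge(J+1)w/K$ and $J<K-1$, both end up in $Z$. So $e$ is settled unless $J=K-1$ or $Jw/K\in(y-w/K,\,y+\ell_e+\eps w]$. This leaves at most $4+K\ell_e/w$ values of $J$.
\end{proof}

The routine $\blur(w)$ starts from the state of width $w$ with $U=V(H)\setminus A$ and $Z=\emptyset$, and it applies $\push$ $T$ times.

\begin{lemma}\label{lem:blur}
Let $0<w<r$. Then $\blur(w)$ attaches nodes to the cores by paths of length less than $w$. Each edge $e$ of $H$ ends up with exactly one endpoint in $A$ with probability at most $36\ell_e/w$.
\end{lemma}
\begin{proof}
By~\eqref{eq:eps}, the width $w_j$ after $j\le T$ pushes satisfies $wK^{-j}/2\le w_j\le wK^{-j}$. The first claim follows from $(1-1/K)\sum_jw_j\le w$.

For the second, assume $\ell_e<w$. Since $w_T<1$, there is a $j<T$ with $w_{j+1}\le\ell_e<w_j$. After $j$ pushes, $e$ is too short to join $A$ to $Z$. It is therefore settled unless an endpoint is undecided, which has probability at most $2K^{-j}$. In that case, the next push leaves it unsettled with probability at most $4/K+\ell_e/w_j\le9\ell_e/w_j$, where we used $1/K\le2w_{j+1}/w_j$. The product of the two bounds is at most $36\ell_e/w$.
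\end{proof}

\subsection{Creating Cores}
New cores are obtained essentially as the inner clusters of Dou et al.~\cite{DGHSW24}. We additionally keep them away from the existing cores. Given $R$, let $\sigma=R/(7\ln n)$ and $\gamma=\sigma/(20K)$. The routine $\seed(R)$ makes three calls.
\begin{enumerate}
\item Run $\shift(H-A,R)$. The next two calls use only edges inside cells.
\item Make a call on the cells. A node is a source if it has an edge in $H$ that leaves its cell, and its delay is the length of the shortest such edge. Let $I=\{v:\est(v)>2\gamma\}$.
\item Make a call on the nodes of $I$. The sources are the roots of cells that lie in $I$, with delay $0$. The resulting trees, restricted to the nodes with $\est(v)\le2R$, are the new cores.
\end{enumerate}

\begin{lemma}\label{lem:seed}
Each new core has depth at most $2R$ and distance more than $\gamma$ in $H$ from every other core, old or new. If $\dist_H(v,A)>2R$ and $x\ge0$, then $B_H(v,x)$ lies in a single new core with probability at least $1-2x/\sigma-1/K$.
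\end{lemma}
\begin{proof}
In the second call, $\varphi(v)$ is the distance in $H$ from $v$ to the nearest node outside its cell, where the nodes of $A$ count as outside. This distance exceeds $\gamma$ for all $v\in I$. Conversely, $v\in I$ whenever it exceeds $2\gamma$. Each cell yields at most one core, so the first claim follows.

For the second claim, we may assume $x\le R/2$, as the bound is trivial otherwise. Put $H'=H-A$ and $w=2x+4\gamma+2\eps R$. By~\eqref{eq:eps}, $w\le2x+8\gamma$. By Lemma~\ref{lem:exp}, the first call has $Y_v(w)=1$ except with probability at most $2x/\sigma+2/(5K)+n^{-6}\le2x/\sigma+1/K$.

Assume that $Y_v(w)=1$, and let $\varphi$ refer to the first call. Let $s$ be the source attaining $\varphi(v)$, and let $Q$ be a shortest $s$--$v$ path in $H'$. Its length is at most $a_v-a_s\le R$. For $y\in Q$ and $s'\ne s$, we have
\[
a_{s'}+\dist_{H'}(s',y)\ge a_{s'}+\dist_{H'}(s',v)-\dist_{H'}(y,v)>a_s+\dist_{H'}(s,y)+w\ge\varphi(y)+w.
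\]
By Observation~\ref{obs:root}, every node within distance $x+2\gamma$ of $Q$ in $H'$ thus has root $s$.

Let $Q^+=Q\cup B_H(v,x)$. A path in $H$ of length at most $2\gamma$ that starts in $Q^+$ stays within distance $R+2\gamma\le2R$ of $v$, so it avoids $A$. Hence all nodes within distance $2\gamma$ of $Q^+$ in $H$ lie in the cell of $s$, and $Q^+\subseteq I$. In the third call, $s$ is therefore a source, and it reaches each $z\in B_H(v,x)$ within distance $R+x$. So $z$ has root $s$ and $\est(z)\le(1+\eps)(R+x)\le2R$.
\end{proof}

\subsection{Postponing the Blurring}
\paragraph{Algorithm.}
Define
\[
R_1=\frac r8,\qquad\gamma_j=\frac{R_j}{140K\ln n},\qquad R_{j+1}=\frac{\gamma_j}{20K},\qquad\Lambda=2800K^2\ln n,\qquad\kappa=\Big\lceil\frac{4\log\Lambda}{\log K}\Big\rceil.
\]
Thus $\gamma_j$ is the separation provided by $\seed(R_j)$. We have $\gamma_{j+1}=\gamma_j/\Lambda$ and $\gamma_j\ge r/\Lambda^j$.

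The algorithm runs in \emph{phases}, each made up of \emph{rounds}. Let $N$ be the total number of rounds in all earlier phases, initially $0$. While $N<2T$, we run the following phase with $k=\max\{1,\lfloor N/\kappa\rfloor\}$ rounds.
\begin{enumerate}
\item Let $H$ be the subgraph induced by the unclustered nodes, and set $A=\emptyset$.
\item In round $1$, run $\seed(R_1)$.
\item In round $j=2,\dots,k$, apply one $\push$ to the state of width $\gamma_{j-1}/4$ with $U=V(H)\setminus A$ and $Z=\emptyset$. Then run $\seed(R_j)$.
\item Run $\blur(\gamma_k/4)$. The cores become clusters of the output.
\end{enumerate}
Nodes that remain after the last phase become singleton clusters.

\paragraph{Number of Calls.}
At most $\kappa$ phases start with $N<\kappa$. Every later phase multiplies $N$ by at least $1+1/(2\kappa)$. There are thus $O(\kappa\log(2T))$ phases, and each spends $T$ calls on $\blur$. There are at most $4T$ rounds in total, with at most four calls each. Since $\kappa=O(1+\log\log n/\log K)$, we obtain the bound of Theorem~\ref{thm:strong}. Its two special cases are $K=\lfloor c\log^\delta n\rfloor$ and $K=4$.

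Call a node \emph{free} if it belongs to neither a cluster nor a core. A node that is no longer free never becomes free again.

\begin{lemma}\label{lem:free}
After a total of $N$ rounds, each node is free with probability at most $K^{-N/2}$.
\end{lemma}
\begin{proof}
Condition on the history before a round in which $v$ is free. If it is the first round of a phase, then $A=\emptyset$, and $v$ stays free with probability at most $1/K$ by Lemma~\ref{lem:seed} with $x=0$. In round $j\ge2$, the push moves $v$ to $A$ or $Z$ except with probability $1/K$. If $v$ is moved to $Z$, Lemma~\ref{lem:push} gives $\dist_H(v,A)\ge\gamma_{j-1}/(8K)>2R_j$, so Lemma~\ref{lem:seed} applies again. In all cases, $v$ stays free with probability at most $2/K\le K^{-1/2}$.
\end{proof}

Only free nodes occur in calls. A node that is free at the start of a $\blur$ takes part in $\sum_{j<T}K^{-j}\le2$ of its calls in expectation. The expected number of calls containing a given node is therefore at most $\sum_{N\ge0}6K^{-N/2}=O(1)$.

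\paragraph{The Diameter Bound.}
A core starts with depth at most $2R_1=r/4$. By Lemmas~\ref{lem:push} and~\ref{lem:blur}, its depth grows by at most $\sum_j\gamma_j/4\le r/4$ during its phase. It is a spanning tree of the resulting cluster, and its diameter is at most $r$.

\paragraph{The Edge Cutting Probability Bound.}
We say that a phase cuts an edge of $H$ if it places one endpoint in a cluster that does not contain the other.

\begin{lemma}\label{lem:phase}
Conditioned on the earlier phases, a phase with $k$ rounds cuts an edge $e$ of $H$ with probability at most $144\,\ell_e\Lambda^k/r$. For $k=1$, the probability is $O(\ell_e\log n/r)$.
\end{lemma}
\begin{proof}
After round $j$, the cores are $\gamma_j$-separated. This follows by induction: the push of round $j$ leaves the old cores $(\gamma_{j-1}/2)$-separated, and Lemma~\ref{lem:seed} takes care of the new ones. After $\blur$, the cores are still $(\gamma_k/2)$-separated. An edge of length at most $\gamma_k/2$ can thus be cut only by having exactly one endpoint in $A$. Given any outcome of the $k$ rounds, Lemma~\ref{lem:blur} bounds the probability of this by $144\ell_e/\gamma_k$. The same bound is trivial for longer edges. As $\gamma_k\ge r/\Lambda^k$, the first claim follows.

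Now let $k=1$ and $\sigma=R_1/(7\ln n)=20K\gamma_1$. The edge is not cut if $\seed$ puts both endpoints into one core. By Lemma~\ref{lem:seed} with $x=\ell_e$, it is therefore cut with probability at most
\[
\Big(\frac{2\ell_e}\sigma+\frac1K\Big)\min\Big\{1,\frac{144\ell_e}{\gamma_1}\Big\}\le\frac{2\ell_e}\sigma+\frac{144\ell_e}{K\gamma_1}=O\Big(\frac{\ell_e\log n}r\Big).\qedhere
\]
\end{proof}

Consider a phase that starts after $N$ rounds. By Lemma~\ref{lem:free}, $e$ belongs to $H$ with probability at most $K^{-N/2}$. If $k\ge2$, then $k\le N/\kappa$, and so $\Lambda^k\le K^{N/4}$. For every $k$, Lemma~\ref{lem:phase} hence shows that this phase cuts $e$ with probability $O(K^{-N/4}\ell_e\log n/r)$. Different phases have different values of $N$, so these bounds sum to $O(\ell_e\log n/r)$.

The only other way to cut $e$ is that both endpoints remain after the last phase. This has probability at most $K^{-T}\le1/r\le\ell_e/r$. The proof of Theorem~\ref{thm:strong} is complete.

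%=====================================================================
\section{Sampling a Tree Embedding}\label{sec:hst}
%=====================================================================
Bartal's embedding~\cite{Bar96} uses one decomposition per length scale, and its analysis does not need them to be independent. Becker et al.\ implement it with $O(\log^3 n/\log\log n)$ calls. Theorem~\ref{thm:tsd} supplies all scales at once.

\begin{corollary}\label{cor:hst}
With $O(\log n)$ calls of accuracy $\eps=\Theta(1/\log^3 n)$, one can sample a tree with leaf set $V$ whose distances dominate those of $G$ and in which the endpoints of each edge $e$ have expected distance $O(\ell_e\log^2 n)$.
\end{corollary}
\begin{proof}
Let $q=\lceil\log_2(n\max_e\ell_e)\rceil$ and $r_i=2^i$. Take $D_1,\dots,D_q$ from Theorem~\ref{thm:tsd}, let $D_0$ consist of singletons, and let $D_{q+1}=\{V\}$. The tree nodes on level $i$ are the parts of the common refinement of $D_i,\dots,D_{q+1}$. For $i\le q$, each is joined by an edge of length $2^i$ to the part on level $i+1$ that contains it. Two leaves whose lowest common ancestor is on level $i+1$ have distance at most $2^{i+1}$ in $G$ and distance between $2^{i+1}$ and $2^{i+2}$ in the tree. They are also separated by $D_i$. The expected tree distance between the endpoints of $e$ is thus at most $4+\sum_{i=1}^q2^{i+2}\cdot O(\ell_e\log n/2^i)=O(\ell_e\log^2 n)$.
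\end{proof}

Unlike~\cite{BEL20}, we claim no load bound for mapping this tree back to $G$.

%=====================================================================
\section{Implementation in Different Models}\label{sec:models}
%=====================================================================
A call is an SSSP computation in a super-source graph in the sense of~\cite{BEL20}, up to the following adjustments. Sources with delay $0$ are contracted into the super-source. Unreachable nodes are recognized by giving all non-sources a sufficiently large polynomial delay. Only $\shift$ and $\jitter$ have non-integer delays. These lie in $[R,2R]$ with $R\ge1/\poly(n)$, and both routines use only the returned forest. We can therefore round their delays up to a grid of mesh $1/\poly(n)\le\eps R/3$, rescale all lengths, and solve the rounded instance with accuracy $\eps/3$. The forest obtained is a valid answer for the unrounded delays.

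Section~\ref{sec:jitter} uses only $3$-wise independence of the delays. Their leading $O(\log n)$ bits can thus be computed from the names by a random polynomial of degree at most two over a finite field, and the other bits are needed only in the analysis. This takes a shared seed of $O(q\log n)$ bits per stage.

\paragraph{CONGEST Model.}
Let $q\le\polylog n$, and let $\hop(G)$ be the unweighted diameter of $G$. In addition to the SSSP computation, each call needs at most one exchange between neighbors, one global broadcast, and one broadcast from the roots down the returned forest, all with $\polylog n$ bits. Each of these operations takes $\tilde O(\sqrt n+\hop(G))$ rounds, as does a call with $\eps=1/\polylog n$~\cite{REGH22,RGHZL22}. Both algorithms hence run within this bound. The gain over~\cite{BEL20,DGHSW24} lies in the number of SSSP computations, a factor that $\tilde O(\cdot)$ hides.

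\paragraph{PRAM Model.}
Suppose that a call with $m'$ nodes and edges, counting source edges, takes work $W(m')$ and depth at most $\Delta$, where $W(m')/m'\ge1$ is nondecreasing. In the algorithm of Theorem~\ref{thm:strong}, each instance has size at most $m+2n$. It can be assembled in depth $O(\log n)$, with work proportional to the degrees of the nodes involved. By part~(3) of the theorem, these degrees and the instance sizes sum to $O(m)$ in expectation. For $\eps=1/\log^{1+\delta}n$, the decomposition thus takes depth $O((\Delta+\log n)\log n)$ and expected work $O(W(m+2n))$. Up to a constant factor, this is the work of one approximate SSSP computation.

\paragraph{Semi-Streaming Model.}
For $q\le\polylog n$, all names, states, and forests fit into $\tilde O(n)$ memory. Whether an edge belongs to the current instance is determined by its endpoints. The algorithm of Theorem~\ref{thm:tsd} reads the stream only inside its calls. That of Theorem~\ref{thm:strong} needs at most one further pass per call to find the delays.

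%=====================================================================
\section{Related Work}\label{sec:related}
%=====================================================================
\paragraph{Low Diameter Graph Decompositions.}
The closest work is that of Becker, Emek, and Lenzen~\cite{BEL20}; see also the journal article~\cite{BEGL24}. The idea of correcting approximation errors by fresh randomness at geometrically decreasing scales is theirs. They apply it to one growing set, whereas Section~\ref{sec:jitter} applies it to a partition whose parts touch and may shrink. Rozho\v{n}, Elkin, Grunau, and Haeupler~\cite{REGH22} gave deterministic strong diameter decompositions, together with a blurring routine that makes $O(\log n)$ calls at accuracy $\Theta(1/\log n)$. Dou, G\"otte, Hillebrandt, Scheideler, and Werthmann~\cite{DGHSW24} reached loss $O(\log n)$ with strong diameter, and smaller loss on graphs with few-path separators. Lemmas~\ref{lem:push}--\ref{lem:seed} adapt these two papers. The new part of Section~\ref{sec:strong} is to create many generations of cores between consecutive blurring steps.

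\paragraph{Approximate Distances.}
Rozho\v{n}, Haeupler, Martinsson, Grunau, and Zuzic~\cite{RHMGZ23} use $O(\log n)$ approximate distance computations to obtain estimates that approximately satisfy the subtractive triangle inequality. This gives another way to blur a single set. Dorkofikis and Probst Gutenberg~\cite{DP26} maintain blurry balls under edge insertions or deletions and derive partially dynamic decompositions with loss $O(\log n)$.

\paragraph{Tree Embeddings.}
The optimal expected stretch for tree embeddings is $\Theta(\log n)$~\cite{Bar96,FRT04}. Kyng, Probst Gutenberg, and Rieder~\cite{KPR25} attain it from approximate SSSP by running exponential shifts and blurry ball growing once per scale, which amounts to $O(\log^2 n/\log\log n)$ calls. Corollary~\ref{cor:hst} uses fewer calls but has larger stretch.

\end{document}
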